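# The Instance-by-Instance Pareto Frontier of Multi-Player Bandits with no Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic multi-player bandit problem, $m$ cooperating players share $K>m$ arms and earn nothing from an arm on which they collide. Liu and Sellke showed that instance-optimal regret is impossible without communication. They also found the best trade-offs among guarantees that depend on a single parameter, the gap between the $m$-th and $(m+1)$-st means. We ask which functions of the entire instance can be regret bounds.

For means bounded away from $0$ and $1$, we answer this question up to $\mathrm{poly}(K,\log T)$ factors for every guarantee that ignores the names of the arms. No continuity or monotonicity in the instance is assumed. A guarantee is achievable exactly when it is at least the centralized rate and a certain shortest path in the space of instances is long. The matching algorithm has no collisions with high probability. It follows that every symmetric strategy is matched, at every time and on every instance, by a collision-free one.

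## 1 Introduction

A team of $m\ge2$ players faces $K>m$ Bernoulli arms for $T\ge2$ rounds. The unknown vector of means $p$ lies in $\Theta=[1/4,3/4]^K$, and $p_{(1)}\ge\dots\ge p_{(K)}$ are its sorted coordinates. In each round every player picks an arm and sees a fresh independent sample of it, whether or not another player picked the same arm. Only the set $F$ of arms picked by exactly one player pays a reward, so the regret of the round is
$$p_{(1)}+\dots+p_{(m)}-\sum_{i\in F}p_i .$$
Let $R_t(\mathcal A;p)$ be the expected regret of an algorithm $\mathcal A$ over the first $t$ rounds. The players agree on $\mathcal A$ in advance and may use shared and private randomness. This is the model of undetectable collisions studied in [LS22].

We write
$$\delta_k=p_{(k)}-p_{(k+1)},\qquad \Delta=\delta_m,\qquad d_i=(p_{(m)}-p_i)_+,\qquad c_j=p_{(j)}-p_{(m+1)},$$
adding the argument $p$ when needed. The notation $\widetilde O$ hides $\mathrm{poly}(K,\log T)$ factors.

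### 1.1 Gap-Dependent vs Instance-Dependent Guarantees

If collisions change the feedback, players can use them to send messages. This yields regret $\widetilde O(1/\Delta)$ even when a collision only looks like a zero reward [PBJ21, HCT22], and recently $\widetilde O(\sqrt T)$ for adversarial rewards [Gan26]. See [BP24] for a survey. Without messages, two kinds of guarantee are understood.

1. **Minimax.** Regret $\widetilde O(\sqrt T)$ is achievable with no collisions. This is due to Bubeck and Budzinski [BB20] for $(m,K)=(2,3)$, and to Bubeck, Budzinski and Sellke [BBS21] in general.
2. **Gap-dependent.** Liu and Sellke [LS22] proved that $\widetilde O(1/\Delta)$ is impossible. The Pareto-optimal bounds in terms of $\Delta$ come from sequences $1=\Delta_0>\dots>\Delta_J=T^{-1/2}$, and equal $1/(\Delta_l\Delta_{l+1})$ for $\Delta\in(\Delta_{l+1},\Delta_l]$.

The second result takes a worst case over all instances with a given lower bound on the gap. For a centralized learner this loses little. Here it hides a great deal, because the cost of coordination depends on the other arms. For example, it leaves open whether the inverse of the smallest of *all* the gaps is a valid bound, and on which classes of instances the centralized rate can be kept. So we ask:

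*Which functions of the instance are achievable regret bounds without communication?*

### 1.2 Main Result

**Definition 1.1.** A *guarantee* is a family of functions $r_t:\Theta\to[1,\infty]$, $t\le T$, that is nondecreasing in $t$ and invariant under permutations of the arms. An algorithm *meets* $r$ if $R_t(\mathcal A;p)\le r_t(p)$ for all $t$ and $p$.

A bound at time $T$ alone is the case where $r_t$ does not depend on $t$. The value $\infty$ lets us restrict attention to a class of instances.

There are two obstructions. The first is the centralized rate
$$H_t(p)=\max_{i\le m<k}\ \min\Big\{t\,(p_{(i)}-p_{(k)}),\ \frac1{p_{(i)}-p_{(k)}}\Big\}.$$
It is at most $\min\{1/\Delta,\sqrt t\}$, and equals $1/\Delta$ once $t\ge\Delta^{-2}$. The second is geometric.

**Definition 1.2.** Fix a time $t$. For $p\in\Theta$ and $n>0$, let
$$\ell_i(p,n)=\max\Big\{t^{-1/2},\ \min\big\{d_i/2,\ \sqrt{d_i/n}\big\}\Big\},\qquad B_t(p,n)=\{x\in\Theta:|x_i-p_i|\le\ell_i(p,n)\ \forall i\}.$$
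For $j\in[m]$, we call $B_t(p,n)$ a *$j$-box* if $n\le t\,c_j(p)$. Its *price* is $r_t(p)/n$.

A *$j$-chain* from $x$ to $y$ is a nonempty finite sequence of $j$-boxes in which the first contains $x$, the last contains $y$, and consecutive boxes intersect. Its price is the sum of their prices. It is a *promotion* if some arm $a$ has
$$x_a\le x_{(m+1)}\qquad\text{and}\qquad y_a\ge y_{(j)}.$$
Let $\Pi_t(r)$ be the infimum of the prices of all promotions, over all $j\in[m]$.

A player whose team has spent regret $n$ has about $\min\{t,n/d_i\}$ samples of arm $i$ at most, so it cannot tell $p$ from the rest of the box. A promotion carries an arm from outside the top $m$ into the top $j$ through such indistinguishable steps.

**Theorem 1.** *If some algorithm meets the guarantee $r$, then for all $t\le T$,*
$$r_t\ge\frac{H_t}{22\,mK^3}\qquad\text{and}\qquad\Pi_t(r)\ge\frac1{10^6m^3}.$$

**Theorem 2.** *Let $r$ be a guarantee with $r_t\ge H_t$ and $\Pi_t(r)\ge1$ for all $t\le T$. Then there is an algorithm with*
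$$R_t(\mathcal A;p)\le O\big(m^8K^5\log^5(KT)\big)\cdot r_t(p)\qquad\text{for all }t\le T,\ p\in\Theta.$$
*On every instance, with probability at least $1-1/T$, the players never collide.*

Prices scale linearly with $r$, so the two theorems match up to $\mathrm{poly}(K,\log T)$ factors.

**Remark 1.1.** Symmetry is used only in Theorem 1. We do not characterize guarantees that favor particular arms, a subject studied for one player in [Lat15]. The range $[1/4,3/4]$ is also used only in Theorem 1, and Theorem 2 holds as stated with $\Theta=[0,1]^K$. Our polynomial factors are larger than those of [LS22], and we make no claim of computational efficiency.

### 1.3 Consequences

Liu and Sellke observed that adversarial feedback upon collision does not worsen the gap-dependent frontier. The same is true of every individual instance.

**Corollary 1.3.** *Let $\mathcal A$ be any algorithm, and let $\bar R_t(p)$ be its regret averaged over relabelings of the arms. There is an algorithm with regret $\widetilde O(1+\bar R_t(p))$ for all $t$ and $p$ that has no collisions with probability $1-1/T$. This holds even if an adaptive adversary chooses the feedback at every collision.*

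Next we classify all products of powers of the gaps. A square must be paid on $\delta_m$ or on $\delta_{m-1}$. It cannot be divided between them or moved to another gap.

**Corollary 1.4.** *Fix $m,K$ and exponents $a_k\ge0$. The bound $\prod_k\delta_k^{-a_k}$ is achievable up to $\mathrm{polylog}(T)$ factors for all $T$ if and only if*
$$a_m\ge2,\qquad\text{or}\qquad a_m\ge1\ \text{ and }\ a_{m-1}\ge2.$$
*In fact $\widetilde O(\Delta^{-1}+\delta_{m-1}^{-2})$ is achievable, while $\widetilde O\big((\min_k\delta_k)^{-a}\big)$ is not for any $a<2$.*

The upper bounds of [BBS21] and [LS22] follow from Theorem 2, in a form that improves when the top arms are close together.

**Corollary 1.5.** *For any $1=\Delta_0>\dots>\Delta_J=T^{-1/2}$, there is an algorithm with regret*
$$\widetilde O\left(\frac1{\Delta_{l+1}}\Big(1+\frac{p_{(1)}-p_{(m+1)}}{\Delta_l}\Big)\right)\qquad\text{for }\Delta\in(\Delta_{l+1},\Delta_l],$$
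*where $l=J-1$ is also used for $\Delta\le\Delta_J$.*

The lower bound of [LS22] holds under full information, so exploration has no effect on their frontier. On ours it does. The next two classes are mirror images under $p\mapsto1-p$, but their costs differ quadratically.

**Corollary 1.6.** *Let $(m,K)=(2,3)$ and $T^{-1/4}\le\rho\le1/100$. For $k=1,2$, let*
$$\mathcal M_k=\{p\in\Theta:\ c_1\ge1/4,\ |\delta_k-1/8|\ge\rho\}.$$
*Regret $\widetilde O(H_T+\rho^{-k})$ is achievable on $\mathcal M_k$. Conversely, regret at most $\alpha H_T+\alpha'$ on $\mathcal M_k$, with $\alpha,\alpha'\ge1$, requires $\alpha\log T+\alpha'=\Omega(\rho^{-k})$.*

The corollaries are proved in Section 6.

## 2 Lower Bound

Fix $t$ and an algorithm that meets $r$. Theorem 1 is the conjunction of two lemmas.

**Lemma 2.1.** *Every promotion has price at least $1/(10^6m^3)$.*

**Lemma 2.2.** *For every $p$, we have $r_t(p)\ge H_t(p)/(22mK^3)$.*

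We use the divergence decomposition [LSz20, Lemma 15.1]. The KL divergence between the laws of a player's history under $p$ and $x$ is $\sum_i\mathbb E_p[N_i]\,\mathrm{kl}(p_i,x_i)$, where $N_i$ counts its pulls of arm $i$. On $\Theta$ we have $\mathrm{kl}(p_i,x_i)\le\frac{16}3(p_i-x_i)^2$.

### 2.1 Reduction to Sorted Chains

**Claim 2.3.** *If $\ell$ is a $1$-Lipschitz function and $|x_i-p_i|\le\ell(p_i)$ for all $i$, then $|x_{(k)}-p_{(k)}|\le\ell(p_{(k)})$ for all $k$.*

*Proof.* The maps $v\mapsto v\pm\ell(v)$ are nondecreasing, so they commute with taking order statistics. ∎

For fixed $p_{(m)}$ and $n$, the half-width $\ell_i(p,n)$ is a $1$-Lipschitz function of $p_i$. Hence sorting a point of $B_t(p,n)$ gives a point of the box whose center is $p$ sorted.

**Claim 2.4.** *For each $k$ with $j\le k\le m$, a promotion by $j$-boxes contains a point with $x_{(k)}=x_{(k+1)}$.*

*Proof.* The union of the boxes is connected. The closed sets $\{x_a\le x_{(k+1)}\}$ and $\{x_a\ge x_{(k)}\}$ cover it, and both meet it. So some point of the union lies in both. ∎

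Now sort all the centers of a promotion. By the two claims and the symmetry of $r$, we obtain a $j$-chain $\mathcal B$ of the same price that has sorted centers and meets each hyperplane $\{x_k=x_{k+1}\}$ for $j\le k\le m$.

### 2.2 Holders

Let $\omega$ be the shared randomness, and let $\tau$ be an independent uniform round in $\{1,\dots,\lceil t/1000\rceil\}$. Call a $j$-box $B_t(p,n)$ *good* for $(\omega,\tau)$ if, under $p$ and conditionally on $\omega$,

- the expected regret over $t$ rounds is at most $n/1000$, and
- the expected regret in round $\tau$ is at most $c_j(p)/100$.

By Markov's inequality and $n\le tc_j(p)$,
$$\mathbb P[\text{the box is not good}]\le\frac{1000\,r_t(p)}n+\frac{10^5\,r_t(p)}{t\,c_j(p)}\le101000\,\frac{r_t(p)}n.\tag{2.1}$$

Fix $(\omega,\tau)$. The players' actions in round $\tau$ are now independent, since no player affects another's observations.

**Claim 2.5.** *In a good $j$-box with center $p$, each arm $i$ with $p_i\ge p_{(j)}$ has a "holder": a player who, under $p$, is alone on $i$ in round $\tau$ with probability at least $0.9$. If two good boxes intersect, the holder of $i$ in one equals the holder of $i'$ in the other if and only if $i=i'$.*

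*Proof.* If $i\notin F$, the regret of the round is at least $p_i-p_{(m+1)}\ge c_j$. So $f=\mathbb P[i\notin F]\le1/100$.

Draw two independent action profiles. Form a third by letting each player copy its action from one of the two, chosen by a fair coin. The third profile has the same law as the first. If the first two have different sole occupants of $i$, the third has a collision on $i$ with probability at least $1/4$. So they have different sole occupants with probability at most $4f$, and the same sole occupant with probability at least $1-6f$. If $q_X$ is the probability that player $X$ is the sole occupant, then $\max_Xq_X\ge\sum_Xq_X^2\ge0.94$. This gives the holder.

Whenever a given player pulls an arm $i$, the regret of the round is at least $d_i$. So its counts before round $\tau$ satisfy $\sum_i\mathbb E_p[N_i]d_i\le n/1000$ and $\sum_iN_i\le t/1000$. For $x$ in the box we have $(x_i-p_i)^2\le1/t+d_i/n$, so the KL divergence is at most $\frac{16}3\cdot\frac2{1000}$. By Pinsker's inequality, the laws of the player's action under $p$ and $x$ are within total variation distance $0.1$.

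Let good boxes with centers $p,p'$ share a point, with $X$ holding $i$ in the first and $X'$ holding $i'$ in the second. Under $p$, player $X'$ pulls $i'$ with probability at least $0.7$, while $X$ is alone on $i$ with probability at least $0.9$. These events intersect, so $X=X'$ exactly when $i=i'$. ∎

### 2.3 Topological Obstruction

The obstructions in [BB20, LS22] are loops for two players and three arms. We instead reflect $\mathcal B$ across the hyperplanes that it meets, and find $m+1$ arms that need distinct holders.

*Proof of Lemma 2.1.* For a permutation $\sigma$, let $\sigma\mathcal B$ be the chain obtained by giving coordinate $i$ to arm $\sigma(i)$. Let $\mathsf s_k$ transpose $k$ and $k+1$. For $j\le k\le m$, the chains $\sigma\mathcal B$ and $\sigma\mathsf s_k\mathcal B$ intersect, because $\mathcal B$ contains a point fixed by $\mathsf s_k$.

Let $I=\{j,\dots,m+1\}$. We use permutations that fix everything outside $I$. For distinct $a,a'\in I$:

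- $\sigma_a$ lists $I$ with $a$ first and the rest in increasing order;
- $\sigma_{aa'}$ lists $I$ with $a$ first, $a'$ second and the rest in increasing order.

We can pass from $\sigma_a$ to $\sigma_{aa'}$ in at most $m-j$ steps $\sigma\mapsto\sigma\mathsf s_k$ with $j<k\le m$. Also $\sigma_{a'a}=\sigma_{aa'}\mathsf s_j$. The set $\Sigma$ of permutations met along these walks has size at most $(m+1)m^2\le2m^3$.

Suppose $\mathcal B$ has price less than $1/(10^6m^3)$. By (2.1), the symmetry of $r$ and a union bound, there is a pair $(\omega,\tau)$ for which every box of every $\sigma\mathcal B$, $\sigma\in\Sigma$, is good. We apply Claim 2.5 repeatedly.

Within $\sigma\mathcal B$, each of the arms $\sigma(1),\dots,\sigma(j)$ has a single holder. The arms $1,\dots,j-1$ keep their holders throughout $\Sigma$, since the steps above connect $\Sigma$. Let $X_a$ be the holder of $a$ in $\sigma_a\mathcal B$. It differs from the holders of $1,\dots,j-1$.

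Along the walk from $\sigma_a$ to $\sigma_{aa'}$, arm $a$ stays in position $j$, so $X_a$ holds it in $\sigma_{aa'}\mathcal B$. Likewise $X_{a'}$ holds $a'$ in $\sigma_{a'a}\mathcal B$. These two chains intersect, so $X_a\ne X_{a'}$. We have found $(j-1)+|I|=m+1$ distinct players, a contradiction. ∎

### 2.4 The Centralized Bound

*Proof of Lemma 2.2.* This is a standard change of measure, with some care for ties. Let $p$ be sorted, let $i\le m<k$, and suppose $g=p_i-p_k>0$. Let $\sigma$ be a uniform permutation of $I=\{i,\dots,k\}$. Every fixed $F$ with $|F|\le m$ has regret at least $g$ under $\sigma p$ with probability at least $1/K$:

- If $F$ contains part but not all of $I$, then with probability at least $1/|I|$ it contains the arm given mean $p_k$ and omits the arm given mean $p_i$.
- If $F\supseteq I$, it omits an arm with index below $i$.
- If $F\cap I=\emptyset$, it has fewer than $m$ arms or contains an arm with index above $k$.

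Consider a round $\tau$ with $\tau-1\le1/(11mK^2g^2)$. By Pinsker's inequality, the joint laws of all actions in that round under $p$ and $\sigma p$ are within distance $1/(2K)$. So the expected regret of the round, averaged over $\sigma$, is at least $g/(2K)$. Summing over these rounds and using symmetry gives
$$r_t(p)\ge\frac g{2K}\min\Big\{t,\frac1{11mK^2g^2}\Big\}.\qquad∎$$

## 3 High-Level Overview of the Algorithm

For the rest of the proof, fix $r$ as in Theorem 2. The algorithm has three parts.

**Random cuts.** For each $j$ and each arm $a$, consider the price of reaching the instances where $a$ is in the top $j$. The players promote $a$ if this price is below a shared uniform threshold. Only arms in the top $m$ can pass this test, and a box straddles the threshold with probability at most its price. Cutting at a random distance is the usual way to round cut problems, see for example [GVY96]. Here it replaces the explicit partitions of [BB20, BBS21, LS22].

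**Avoiding collisions.** The tests are run in order of $j$, and players near a threshold retreat gradually through the earlier tests. This adapts the padding layers of [BBS21]. A retreat to level $j$ must cost only about $c_j$, so the players also need good spare arms, without paying for a further cut to agree on them. For this we use nested candidate sets, from which the $b$-th player takes the $b$-th element. Choosing by rank is reminiscent of renaming algorithms [ABD+90].

**Exploring alone.** A player can leave its arm for one that nobody else considers, and this needs no coordination. It doubles an exploration budget $n$ until it knows which side of each cut it is on, or has located the cut accurately enough. Budget $n$ fails with probability about $r_t(p)/n$, so each doubling costs about $r_t(p)$ in expectation. Only boxes centered at the true instance enter this estimate, which is why $r$ needs no regularity.

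## 4 Preliminaries for the Algorithm

### 4.1 Constructing the Cuts

Fix $t$, let $\varepsilon=t^{-1/2}$, and let $\theta$ be uniform on $(0,1)$. A *test* is a pair $(j,a)\in[m]\times[K]$. Its *level* is $j$ and its *number* is $k=(j-1)K+a$. There are $L=mK$ tests. We fix one and omit it from the notation.

Set $D(x)=0$ if $x_a\ge x_{(j)}$. Otherwise let $D(x)$ be the infimum of the prices of $j$-chains from $x$ to a point $y$ with $y_a\ge y_{(j)}$. Define
$$E=\{x\in\Theta:\ D(x)<\theta,\ c_j(x)>\varepsilon\}.$$
A box is *split* if it meets both $E$ and its complement.

**Lemma 4.1.** *Every $x\in E$ has $x_a>x_{(m+1)}$. If $c_j(p)>4\varepsilon$ and $n\le tc_j(p)$, then $B_t(p,n)$ is split with probability at most $r_t(p)/n$.*

*Proof.* Suppose $x_a\le x_{(m+1)}$ and $c_j(x)>0$. Then the chains defining $D(x)$ are promotions, so $D(x)\ge1$ and $x\notin E$.

For the second statement, Claim 2.3 shows that every $x$ in the box satisfies
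$$c_j(x)\ge c_j(p)-\varepsilon-\max\{\varepsilon,\Delta(p)/2\}\ge c_j(p)/2-\varepsilon>\varepsilon.\tag{4.1}$$
Prepending the box to a chain shows that $D(x)\le D(y)+r_t(p)/n$ for any two of its points. So a split requires $\theta$ to lie in a fixed interval of length $r_t(p)/n$. ∎

The set $E$ may be very irregular, so we smooth its indicator. Put $\bar d_i=\max\{\varepsilon,d_i\}$ and $\bar c=\max\{\varepsilon,c_j\}$, and define
$$\lambda_i(x)=\varepsilon\max\Big\{1,\sqrt{\bar d_i(x)/\bar c(x)}\Big\},\qquad\|v\|_x=8\max_i\frac{|v_i|}{\lambda_i(x)}.$$
The *score* of the test is
$$\phi(x)=\min\Big\{1,\ \inf_{y\in\Theta\setminus E}\|y-x\|_x\Big\}.$$
It is monotone in $\theta$, so no measurability issue arises below.

**Lemma 4.2.** *Let $\beta\le1/100$ and $C=\{y\in\Theta:|y_i-p_i|\le\beta\ell_i(p,n)\ \forall i\}$.*

1. *If $\phi(p)>0$, then $p_a\ge p_{(m+1)}+\varepsilon\phi(p)/8$.*
2. *If $c_j(p)\le\varepsilon/2$, then $\phi=0$ on $C$.*
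3. *If $n\ge t\bar c(p)$, then $\phi$ varies by at most $24\beta$ on $C$.*
4. *If $c_j(p)>4\varepsilon$, $n\le tc_j(p)$ and $B_t(p,n)$ is not split, then $\phi$ equals $\mathbf 1\{p\in E\}$ throughout $C$.*

*Proof.* In (1) we have $p\in E$, so $p_a>p_{(m+1)}$ and $\lambda_a(p)=\varepsilon$. Lowering $p_a$ to $p_{(m+1)}$ gives a point outside $E$, which proves the bound.

Now let $y\in C$. Since $\ell_i\le\bar d_i$, Claim 2.3 gives
$$|d_i(y)-d_i(p)|\le2\beta\bar d_i(p),\qquad|c_j(y)-c_j(p)|\le2\beta\bar c(p).$$
The second inequality proves (2). Together they show that $\|\cdot\|_y$ and $\|\cdot\|_p$ agree within a factor $1+3\beta$.

In (3) we have $\ell_i(p,n)\le\lambda_i(p)$, so $\|y-p\|_p\le8\beta$. The triangle inequality then gives $|\phi(y)-\phi(p)|\le12\beta$.

In (4) we have $\lambda_i(p)\le\ell_i(p,n)$. This is clear if $d_i\le c_j$. Otherwise $\lambda_i=\sqrt{d_i/(tc_j)}$, which is at most both $\sqrt{d_i/n}$ and $d_i/4$. Hence every $y'\in\Theta$ with $\|y'-y\|_y<1$ lies in $B_t(p,n)$. That box is either contained in $E$ or disjoint from it, and (4) follows. ∎

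### 4.2 Assigning Arms

Let $U=\lceil\log_2T\rceil+5$. A *view* is a pair $(z,u)\in[-L,L]^L\times[0,U]^K$. Here $z_k$ will be a signed margin for test $k$, and $u_i$ will measure how far arm $i$ is below the top $m$. Given also an arm $e$ and an offset $\xi\in\{1/4,1/2\}$, we assign arms to *roles* $b\in[m]$ as follows.

1. The *depth* is $h=\min_k(k-1+|z_k|)$.
2. Let $k_i$ be the number of the first test $(j,i)$ with positive margin, or $\infty$ if there is none. Arm $i$ is *promoted* if $h>k_i-\xi$.
3. The *rank* of arm $i$ is $k_i$ if it is promoted, and $L+1+((i-e)\bmod K)$ otherwise.
4. The *penalty* of arm $i$ is $w_i=2U(1-8|h-k_i+\xi|)_+$. Put $v_i=u_i+w_i$, and let $v^*$ be the $m$-th smallest of the $v_i$.
5. For $0\le b\le m$, let $S_b=\{i:v_i\le v^*+1-b/m\}$. For $b\ge1$, let $f_b$ be the element of $S_b$ with the $b$-th smallest rank.

Each $S_b$ has at least $m$ elements. The penalty removes an arm from these sets while its rank changes.

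An arm is penalized only if $|h+\xi-k_i|<1/8$. So at most one arm is penalized, and for one of the two offsets none is. In particular $v^*\le U$, because $K>m$.

**Lemma 4.3.** *Let two views differ by at most $\eta=1/(64mU)$ in every coordinate, and mark the second by primes. If $0\le b<b'\le m$, then $S'_{b'}\subseteq S_b$. If also $b\ge1$, then $f_b\ne f'_{b'}$.*

*Proof.* We have $|h-h'|\le\eta$. Let $\bar h=\max\{h,h'\}$. If $k\le\bar h+3/4$, then one of $|z_k|,|z'_k|$ is at least $1/4$, so the two margins have the same sign. Thus for each arm, either $k_i=k'_i$, or both exceed $\bar h+3/4$. In the latter case the arm is unpromoted and unpenalized in both views.

It follows that $|w_i-w'_i|\le16U\eta$. Hence $v_i$ and $v^*$ each differ by at most $17U\eta$ between the views. Since $34U\eta\le1/m$, we get $S'_{b'}\subseteq S_b$.

If the rank of arm $i$ differs between the views, then $k_i-\xi$ lies between $h$ and $h'$. Then $w_i\ge2U(1-8\eta)>U+1$, so $i\notin S_0$. The ranks therefore agree on $S_b$. The rank of $f_b$ is at most that of the $b$-th element of the subset $S'_{b'}$, which is less than the rank of $f'_{b'}$. ∎

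Taking the two views equal shows that $f_1,\dots,f_m$ are distinct. Call an arm *settled* if it is promoted and unpenalized.

**Lemma 4.4.** *Suppose that at most $m$ arms are promoted, that they all have $u_i=0$, and that at least $m$ arms have $u_i=0$. Let $G=\{f_1,\dots,f_m\}$.*

1. *$G$ contains every settled arm.*
2. *If no arm is penalized, fewer than $m$ are promoted and $u_e=0$, then $e\in G$.*
3. *Every $i\in S_0$ has $u_i\le1+u^*$, where $u^*$ is the $(m+1)$-st smallest coordinate of $u$. If no arm is penalized, then $u_i\le1$.*

*Proof.* Settled arms have $v_i=0$, so they lie in every $S_b$. They also have the smallest ranks, so the first roles take them. In (2), either $e$ is settled, or it has the next smallest rank and lies in every $S_b$. For (3), note that $v^*\le u^*$ because at most one arm is penalized, and that $v^*=0$ if none is. ∎

## 5 Full Algorithm

Set
$$\Lambda=\log(2KT),\quad\kappa=\frac1{2^{15}m^2KU},\quad M=\lceil\Lambda/\kappa^2\rceil,\quad t_s=4^s,\quad\varepsilon_s=2^{-s}.$$
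The only shared randomness is $\theta$. Each player keeps its counts $N_i$, its empirical means $q_i$, and the confidence set
$$\mathcal C=\{y\in\Theta:|y_i-q_i|\le\sqrt{\Lambda/N_i}\ \forall i\}.$$

**Schedule.** The players first cycle through the arms, at distinct starting points, for $2^{10}KM$ rounds. They then play stages $s=0,1,\dots$ until time runs out. Stage $s$ has $2^{12}KMt_s$ *blocks*. A block has one round for each choice of an arm $e$, an offset $\xi$, an *explorer role* $b^*\in[m]$, and a cyclic assignment of the $m$ roles to the players. Note that at least $t_{s+1}$ rounds precede stage $s$.

**Views.** At the start of stage $s$, a player freezes its empirical means as $x$. It also has estimates $\hat\phi_k$ of the scores $\phi_k(p)$ for time $t_s$. For $s=0$ it uses $\hat\phi_k=0$, which is exact because the sets $E$ are empty. Its view for the whole stage is
$$z_k=L\cdot\mathrm{clip}_{[-1,1]}(4\hat\phi_k-2),\qquad u_i=\log\max\{1,\ 16(x_{(m)}-x_i)/\varepsilon_s\}.$$

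**Preparing the next stage.** The player sets $\hat d_i=\max\{\varepsilon_{s+1},x_{(m)}-x_i\}$ and starts with budget $n=1$. Arm $i$ is *requested* while
$$N_i<M\min\{t_{s+1},\ n/\hat d_i\}.$$
Whenever no arm is requested, the player checks whether each score for time $t_{s+1}$ varies by at most $100\kappa$ on $\mathcal C$. If so, it records $\hat\phi_k=\inf_{\mathcal C}\phi_k$ for the next stage and stops requesting. If not, it doubles $n$. If $\mathcal C$ is empty, the check fails at $n=t_{s+1}$, or the stage ends first, it records zeros and stops.

**Actions.** A player in role $b$ pulls $f_b$, with one exception. If $b=b^*$, arm $e$ is requested, $e\notin S_0$ and $x_{f_b}\le x_{(m)}$, it pulls $e$ instead. We call this a *detour*.

### 5.1 Properties of the Algorithm

Draw each player's samples of each arm in advance. Let $\mathcal E$ be the event that, for all players, arms $i$ and $N\le T$, the first $N$ samples have mean within $\sqrt{\Lambda/N}$ of $p_i$. By Hoeffding's inequality, $\mathbb P[\mathcal E]\ge1-1/T$. On this event, $p\in\mathcal C$ at all times after the initial rounds.

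Call stage $s$ *accurate* if, at its start, every player has
$$N_i\ge\frac M{\max\{\varepsilon_{s+1},d_i\}^2}\quad\forall i,\qquad\phi_k(p)-100\kappa\le\hat\phi_k\le\phi_k(p)\quad\forall k.\tag{5.1}$$
On $\mathcal E$, the first condition and Claim 2.3 give
$$\big|(x_{(m)}-x_i)-(p_{(m)}-p_i)\big|\le2\kappa\max\{\varepsilon_{s+1},d_i\}.\tag{5.2}$$

**Lemma 5.1.** *On $\mathcal E$, an accurate stage $s$ has no collisions, and every view satisfies the hypotheses of Lemma 4.4. In each block, each player samples every arm with $d_i\le\varepsilon_s/32$, and every arm that it was requesting at the start of the block.*

*Proof.* By (5.1), the margins of two players differ by at most $400L\kappa\le\eta$. By (5.2), the quantity $\max\{\varepsilon_s/16,x_{(m)}-x_i\}$ has relative error at most $16\kappa$, so their values of $u_i$ differ by at most $64\kappa\le\eta$. Lemma 4.3 now shows that the arms $f_b$ of different players are distinct. It also shows that they all lie in the explorer's set $S_0$, so a detour causes no collision.

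A promoted arm $a$ has a test with $\phi_k(p)\ge\hat\phi_k>1/2$. By Lemma 4.2(1),
$$p_a\ge p_{(m+1)}+\varepsilon_s/16.\tag{5.3}$$
So promoted arms belong to the top $m$. By (5.2), every arm with $d_i\le\varepsilon_s/32$ has $u_i=0$. This verifies the hypotheses of Lemma 4.4.

Fix a player and an arm $i$. Consider the rounds with $e=i$ and an offset at which this player penalizes no arm.

Suppose $d_i\le\varepsilon_s/32$. If $m$ arms are promoted, (5.3) shows that $i$ is one of them. So in all cases Lemma 4.4 gives $i=f_b$ for some $b$. The player takes role $b$ in one of these rounds, and it makes no detour because $e\in S_0$.

Suppose instead that $i$ is requested. Then $d_i>\varepsilon_{s+1}$ by (5.1), so $u_i>1$ and $i\notin S_0$. Among the $m$ distinct arms $f_b$, one has $x_{f_b}\le x_{(m)}$. In the round where the player has this role and it is the explorer role, the player takes the detour, unless it has already sampled $i$ in this block. ∎

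### 5.2 Key Characterization

**Lemma 5.2.** *On $\mathcal E$, every stage is accurate. Moreover, at every check in stage $s$ with budget $n$,*
$$\mathcal C\subseteq\{y:|y_i-p_i|\le4\kappa\,\ell_i(p,n)\ \forall i\},\tag{5.4}$$
*where $\ell_i$ refers to time $t_{s+1}$.*

*Proof.* We use induction, assuming that all earlier stages are accurate.

First consider the counts at the start of stage $s$. Let $\mu=\max\{\varepsilon_{s+1},d_i\}$. If $\mu>1/32$, the initial rounds suffice. Otherwise choose $s'$ with $32\mu\le\varepsilon_{s'}<64\mu$. Then $0\le s'<s$, and arm $i$ was sampled in every block of stage $s'$ by Lemma 5.1. So $N_i\ge2^{12}Mt_{s'}\ge M/\mu^2$.

The score condition is exact for $s=0$. It remains to show that an accurate stage $s$ satisfies (5.4) and prepares the scores for stage $s+1$.

By (5.2), $\hat d_i$ is within a factor $2$ of $\mu$. At a check no arm is requested, so
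$$\sqrt{\Lambda/N_i}\le\kappa\min\Big\{\mu,\ \max\big\{\varepsilon_{s+1},\sqrt{2\mu/n}\big\}\Big\}\le2\kappa\,\ell_i(p,n).$$
This gives (5.4). By Lemma 4.2(3) with $\beta=4\kappa$, the check succeeds at budget $t_{s+1}$ at the latest.

Until the player stops, each block raises some count that is below $Mt_{s+1}$, by Lemma 5.1. There can be at most $KMt_{s+1}$ such blocks, so it stops before the stage ends. Since $p\in\mathcal C$, the recorded scores satisfy (5.1). ∎

### 5.3 Regret Analysis

We bound the regret as if there were no detours, and then add their cost.

**Lemma 5.3.** *Fix a stage $s$, a player, and $(e,\xi)$. Let $G=\{f_1,\dots,f_m\}$ be computed from this player's view. With $t=t_s$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\sum_{k\le m}p_{(k)}-\sum_{i\in G}p_i\Big)\Big]=O\big(m^2K\,r_t(p)/t\big).$$

*Proof.* Write $\varepsilon=\varepsilon_s$ and work on $\mathcal E$. By (5.2), the best $m+1$ arms have $x_{(m)}-x_i\le2\max\{\varepsilon,\Delta\}$. Lemma 4.4(3) and (5.2) then give
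$$d_i\le7\max\{\varepsilon,\Delta\}\qquad\text{for all }i\in G.\tag{5.5}$$

Say that level $j$ *fails* if $c_j(p)\le4\varepsilon$, or if one of its tests splits $B_t(p,tc_j(p))$. This depends only on $\theta$.

Suppose no level up to $j$ fails. By Lemma 4.2(4), all scores at these levels are $0$ or $1$, so their margins are $\pm L$ and $h\ge jK$. An arm with $p_a\ge p_{(j)}$ has $p\in E$ for the test $(j,a)$. Hence $k_a\le jK$, and the arm is settled and belongs to $G$. In particular, $G$ is optimal if no level fails.

Otherwise let $j$ be the first failing level. Pair the top $m$ arms missing from $G$ with the arms of $G$ outside the top $m$. Each missing arm has mean at most $p_{(j)}$. So by (5.5), each pair loses an amount $g\le8\max\{\varepsilon,c_j\}$.

If $c_j\le4\varepsilon$, then $tg^2\le2^{10}$, so $tg\le2^{10}H_t(p)\le2^{10}r_t(p)$. If $c_j>4\varepsilon$, the total loss is at most $8mc_j$, and level $j$ fails with probability at most $Kr_t(p)/(tc_j)$ by Lemma 4.1. Summing over $j$ finishes the proof. ∎

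**Lemma 5.4.** *With $t=t_{s+1}$, the expected cost on $\mathcal E$ of one player's detours in stage $s$ is $O(mK^2MU\,r_t(p))$.*

*Proof.* Write $\varepsilon=\varepsilon_{s+1}$. A detour leaves an arm with $x_{f_b}\le x_{(m)}$ for an arm with $d_e>\varepsilon$. By (5.2), it costs at most $d_e+2\kappa\varepsilon\le4\hat d_e$. If the final budget is $n^*$, there are at most $Mn^*/\hat d_e$ detours to arm $e$. The total cost is therefore at most $4KMn^*$, where
$$n^*=1+\sum_nn\cdot\mathbf 1\{\text{the check fails at budget }n\}.$$
The sum has at most $U$ terms.

Suppose a test of level $j$ makes the check fail at budget $n$. By (5.4) and Lemma 4.2, we have $c_j>\varepsilon/2$ and $n<t\bar c$. If $c_j\le4\varepsilon$, then $n<4\sqrt t\le16H_t(p)$. If $c_j>4\varepsilon$, then $B_t(p,n)$ is split, which has probability at most $r_t(p)/n$. There are $L$ tests, so each term of the sum has expectation $O(L\,r_t(p))$ on $\mathcal E$. ∎

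*Proof of Theorem 2.* By Lemmas 5.1 and 5.2, there are no collisions on $\mathcal E$. The complement of $\mathcal E$ contributes at most $m$ to the regret, and the initial rounds contribute $O(mKM)$.

Fix a time $t'\le T$. At most $U$ stages begin by then, and each has $t_{s+1}\le t'$. Regret without detours is nonnegative in every round, so we may count the last of these stages in full.

Over the $m$ cyclic assignments of roles, each player pulls each arm of its own set $G$ once, apart from detours. The regret of those $m$ rounds is thus the sum over players of the quantity in Lemma 5.3. Stage $s$ has $O(m^2K^2Mt_s)$ rounds, so it contributes $O(m^4K^3M\,r_{t'}(p))$. By Lemma 5.4, its detours add $O(m^2K^2MU\,r_{t'}(p))$.

Finally, $r_{t'}\ge1$ and $M=O(m^4K^2U^2\Lambda)$. Summing over the stages gives the stated bound. ∎

## 6 Proofs of the Consequences

Write $\varepsilon=t^{-1/2}$. Assume $r_t\ge H_t$. Then any $j$-box with $c_j\le8\varepsilon$ has price at least $H_t/(tc_j)\ge1/64$.

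By Claims 2.3 and 2.4, every promotion uses a box whose center has $\Delta\le2\varepsilon$. If $j<m$, it also uses one whose center has $\delta_{m-1}\le2\varepsilon$. In particular, promotions with $j=m$ always have price $\Omega(1)$.

*Proof of Corollary 1.3.* Relabeling the arms by a shared random permutation turns $\mathcal A$ into an algorithm that meets $1+\bar R$. Apply Theorem 1, rescale, and apply Theorem 2. On $\mathcal E$ there is never a first collision, so the feedback at collisions is irrelevant. ∎

*Proof of Corollary 1.4.* Take $r=\Delta^{-2}$ or $r=\Delta^{-1}+\delta_{m-1}^{-2}$. The boxes just described have price $\Omega(1)$, so Theorem 2 applies. All gaps are at most $1$, so this proves sufficiency.

The condition $a_m\ge1$ is necessary by Lemma 2.2, applied with $\Delta=T^{-1/2}$ and the other gaps constant.

Now suppose $a=\max\{a_{m-1},a_m\}<2$. Give $K-1$ arms the means $y_l=3/4-l/(2K)$, and move the remaining mean from $y_m$ to $y_{m-1}$. Along this segment, $c_{m-1}=1/(2K)$. Div it into $Q=\lceil\sqrt T\rceil$ equal pieces, and center an $(m-1)$-box with $t=T$ and $n=T/(2K)$ at each midpoint. This is a promotion. Up to constants depending on $K$ and the exponents, its price is at most
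$$\frac1T\sum_{l=1}^Q(Q/l)^a=O\Big(\frac{Q\log Q+Q^a}T\Big).$$
This is polynomially small in $T$, so Theorem 1 rules out the bound. The last statement follows from $(\min_k\delta_k)^{-a}\le\prod_k\delta_k^{-a}$. ∎

*Proof of Corollary 1.5.* Let $r$ be the expression inside $\widetilde O$. It satisfies $r\ge H_T$, so we need only consider chains whose boxes all have $c_j>8\varepsilon$. In particular $8\varepsilon<1$. For $\gamma>0$, define
$$\psi(x)=\min\Big\{1,\ \frac{(x_a-x_{(m+1)})_+}{\min\{\gamma,c_j(x)\}}\Big\}.$$
It goes from $0$ to $1$ along any such promotion of arm $a$.

On a $j$-box $B_t(p,n)$, put $\ell=\max\{\varepsilon,\sqrt{\Delta/n}\}$. By Claim 2.3 and the monotonicity used in its proof, the numerator and denominator differ from their values at $p$ by at most $2\ell$. By (4.1), $c_j(x)\ge c_j(p)/4$. Also $n\ell\le c_j\sqrt t$, since $n\le tc_j$ and $\Delta\le c_j$. So $\psi$ varies on the box by at most
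$$O\Big(\frac\ell{\min\{\gamma,c_j\}}\Big)=O\Big(\frac{\sqrt t}n\Big(1+\frac{c_j}\gamma\Big)\Big).\tag{6.1}$$

Choose $l$ with $\Delta_{l+1}\le8\varepsilon\le\Delta_l$, and take $\gamma=\Delta_l/4$. If $\Delta(p)\le\Delta_l$, then (6.1) is $O(r(p)/n)$. If $\Delta(p)>\Delta_l$, all points of the box have the same top $m$ arms and gap at least $\Delta/2-\varepsilon>\gamma$, so $\psi$ is constant on it. Hence $\Pi_t(r)=\Omega(1)$, and Theorem 2 applies. ∎

*Proof of Corollary 1.6.* Let $r=H_T+\rho^{-k}$ on $\mathcal M_k$ and $r=\infty$ elsewhere. If $\varepsilon\ge\rho/4$, then $r\ge\sqrt t/4$, and (6.1) with $\gamma=1$ gives $\Pi_t(r)=\Omega(1)$.

Let $\varepsilon<\rho/4$, and take a promotion of finite price with $j=1$. It has a center with $\delta_1\le2\varepsilon$ and a center with $\delta_2\le2\varepsilon$, and all its centers lie in $\mathcal M_k$. So two consecutive centers lie on opposite sides of the slab $|\delta_k-1/8|<\rho$. In one of these two boxes, $\delta_k$ moves by at least $\rho$ from its value at the center. For $k=1$ this is impossible, since $\delta_1$ moves by at most $2\varepsilon$. For $k=2$ it forces $\sqrt{\Delta/n}\ge3\rho/4$, so $n\le\rho^{-2}$ and the price is at least $1$. Theorem 2 gives the upper bounds.

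For the lower bounds, fix $p_3=0.3$ and $p_1=0.675$. Move $p_2$ from $p_3+\varepsilon$ towards $p_1$ in steps of $\varepsilon$, using $1$-boxes with $n=tc_1$. Since $H_T\le1/\Delta$, the boxes centered in $\mathcal M_k$ have total price $O(\varepsilon(\alpha\log T+\alpha'))$.

For $k=1$, take $t=\lfloor(4\rho)^{-2}\rfloor$. At most one center lies in the slab. After deleting it, its two neighbors still intersect.

For $k=2$, take $t=T$, so that $\varepsilon\le\rho^2$. Stop at $\Delta=1/8-\rho$ and use there a box with $n=\Delta/(4\rho^2)$. It has price $O(\rho^2(\alpha+\alpha'))$ and contains the point obtained by lowering $p_3$ by $2\rho$. Continue raising $p_2$ from that point.

In both cases we obtain a promotion of price $O(\rho^k(\alpha\log T+\alpha'))$, and Theorem 1 completes the proof. ∎
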